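# The Exact Learning Curve of Pauli Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pauli tomography reconstructs an $N$-qubit state by measuring every qubit in the $X$, $Y$ or $Z$ basis. Its cost is usually quoted as $10^N/\varepsilon^2$ copies for trace-norm error $\varepsilon$, and it has been conjectured that enforcing positivity cannot improve on this. We determine the optimal worst-case error exactly as $N\to\infty$: with $t\cdot10^N$ copies it equals $8/(3\pi\sqrt{4+t})$. The standard non-adaptive design attains this value, and no adaptive single-qubit protocol beats it. Positivity is thus worth exactly $4\cdot10^N$ copies, and the sample complexity has a sharp transition at $\varepsilon_c=4/(3\pi)$. Below $\varepsilon_c$ it is $(64/(9\pi^2\varepsilon^2)-4+o(1))10^N$. Above $\varepsilon_c$, exponentially fewer than $10^N$ copies suffice for every state. The proof rests on a new semicircle law, which governs the posterior fluctuations of the state under an arbitrary prior.

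## I. Introduction

Quantum state tomography is the task of estimating an unknown density matrix $\rho$ from measurements on $n$ copies. In its most common form, the copies are divided equally among the $3^N$ settings $\{X,Y,Z\}^N$. We call this the *Pauli design*. We ask how accurately the best estimator can reconstruct an arbitrary state from such data. Errors are measured by $\|\rho-\rho'\|_{\rm Tr}=\mathrm{Tr}|\rho-\rho'|$, with no factor $1/2$.

Improving on Ref. [2], Refs. [3, 4] showed that $O(10^N/\varepsilon^2)$ copies suffice. For small $\varepsilon$, adaptive single-qubit protocols need $\Omega(10^N/(\sqrt N\varepsilon^2))$ copies [5]; see Ref. [6] for a recent overview. Semicircle laws for the error of linear estimators appear in Refs. [7–9], and the effect of positivity near low-rank states is studied in Refs. [9, 10].

Our starting point is the work of Keenan, Goold and Nico-Katz [1]. They model the error of linear inversion by the Gaussian unitary ensemble (GUE) and obtain the value $\frac8{3\pi}\sqrt{10^N/n}$. They conjecture that neither rephysicalization nor any other estimator improves the resulting sample complexity.

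We prove that the optimal worst-case error is $r(n/10^N)+o(1)$, where
$$
r(t)=\frac{8}{3\pi\sqrt{4+t}}. \tag{1}
$$
For small $\varepsilon$ this confirms the conjectured order. The new phenomenon is that $r(0)=4/(3\pi)\approx0.424$ is far below the trivial error. Every fixed accuracy $\varepsilon>r(0)$ is reached, for all states, with $(10-c)^N$ copies, where $c=c(\varepsilon)>0$. We know of no earlier guarantee for all states with a base below $10$.

Equation (1) is an analogue of Pinsker's sharp minimax theorem [11], with the state space in place of an ellipsoid. Several of our tools also have precedents.

- The role of Pauli weight $0.9N$, and the use of intrinsic freeness [12] to build hard states, come from Ref. [5].
- Our noisy copies are related to Latała's treatment of Gaussian chaos [13] and to information bounds on selection bias [14].
- Our positivity bound is a robust counterpart of Lehner's formula [15].
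- State-dependent dual frames are studied in Refs. [16].

Section II fixes notation and explains Eq. (1). Section III proves a semicircle law for matrices with arbitrary dependence, and Section IV derives its consequences for positivity and the trace norm. Section V shows that the law applies to every posterior. Section VI proves Eq. (1) and the transition.

## II. Motivation

Put $D=2^N$ and $\mathrm{tr}=D^{-1}\mathrm{Tr}$. We write $\langle A,B\rangle=\mathrm{tr}(A^\dagger B)$, $\|A\|_p=(\mathrm{tr}|A|^p)^{1/p}$, and $\|A\|$ for the operator norm. We call $x=D\rho$ the *state*, so that $\|x-x'\|_1=\|\rho-\rho'\|_{\rm Tr}$. All objects, including priors, may depend on $N$. Terms $o_P(1)$ tend to zero in probability.

A shot has an outcome $\omega\in\{\pm e_1,\pm e_2,\pm e_3\}^N$, which records the setting and the signs. Let $\mathrm{avg}$ denote the uniform average over $\omega$, and set
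$$p_x(\omega)=\mathrm{tr}\Big(x\bigotimes_i(1+\omega_i\cdot\vec\sigma)\Big).$$
In a *batch of size $n_0$*, each setting is run a $\mathrm{Poisson}(n_0/3^N)$ number of times. The counts $Z_\omega$ are then independent Poisson variables with means $\nu p_x(\omega)$, where $\nu=n_0/6^N$. Linear inversion satisfies
$$
y=\frac1{n_0}\sum_\omega Z_\omega\bigotimes_i(1+3\omega_i\cdot\vec\sigma),\qquad \mathbb Ey=x,\qquad \mathbb E\|y-x\|_2^2=\frac{10^N}{n_0}. \tag{2}
$$
At $x=1$ its covariance is $(10^N/n_0)\Sigma$. Here $\Sigma$ multiplies a Pauli string $P$ of weight $w(P)$ by $p_P=3^{w(P)}/10^N$. The $p_P$ form the product distribution $(0.1,0.3,0.3,0.3)^{\otimes N}$.

To guess Eq. (1), take $x=1+H$ with $H$ Gaussian of covariance $s\Sigma$. The spectrum of $H$ is a semicircle of radius $2\sqrt s$, so positivity requires $s\le1/4$. After $t\cdot10^N$ shots the posterior variance is $(1/s+t)^{-1}$. A semicircle of unit variance has mean absolute value $8/(3\pi)$, which gives $r(t)$ at $s=1/4$.

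The difficulty is to show that no other prior is worse. This will follow because $\Sigma$ is concentrated on a small subspace. For a sequence $\zeta\to0$ with $\zeta\ge1/N$, let $V$ be the real span of the strings with $|w(P)-0.9N|\le\zeta N$. Then
$$
d:=\dim V=v^Ne^{o(N)},\qquad p_P=e^{o(N)}/d\quad(P\in V),\qquad v=10/3^{0.9}=3.7204\ldots
$$
Let $\Pi_V$ be the orthogonal projection onto $V$, extended complex-linearly. Let $G=d^{-1/2}\sum_{P\in V}g_PP$, with independent standard Gaussians $g_P$.

## III. A Semicircle Law without Independence

For a complex $d\times d$ matrix $C$ define
$$
\eta_C(X)=\sum_{P,Q\in V}C_{PQ}\,PXQ,\qquad \mathcal E=\{\eta_C(X):\|C\|\le1/d,\ \|X\|\le1\}.
$$
Since $\|\eta_C(X)\|\le d\|C\|\|X\|$, the set $\mathcal E$ consists of contractions. It is closed under adjoints. The one special property of $V$ that we need is that $\mathcal E$ has far less entropy than $V$ has dimensions.

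**Theorem 1.** *For large $N$, the set $\mathcal E$ contains a $4e^{-N/200}$-net $\mathcal N$ in the norm $\|\cdot\|_2$ with $\log|\mathcal N|\le e^{-N/100}d$.*

*Proof.* We approximate $\mathcal E$ by a set of small Gaussian width. Let $\mathcal T_X=\sum_{P,Q}p_Pp_Q|PXQ\rangle\langle PXQ|$, summed over all strings.

The map $\Gamma:C\mapsto\eta_C(X)$ satisfies $\Gamma\Gamma^\dagger\preceq\kappa d^2\mathcal T_X$ with $\kappa=e^{o(N)}$, and admissible $C$ have Frobenius norm at most $d^{-1/2}$. Hence $\eta_C(X)=(\kappa d\,\mathcal T_X)^{1/2}u$ for some $\|u\|_2\le1$. Splitting the spectrum of $\kappa d\,\mathcal T_X$ at $\epsilon^2$ shows that $\mathcal E$ lies within distance $\epsilon$ of $\epsilon^{-1}\kappa d\,\mathcal S$, where
$$\mathcal S=\{\mathcal T_Xu:\|X\|\le1,\ \|u\|_2\le1\}.$$

Let $Z$ have independent standard complex Gaussian Pauli coefficients. With $R,R'$ ranging over all strings, we have $\mathrm{tr}A\,\mathrm{tr}B=D^{-2}\sum_R\mathrm{tr}(ARBR)$ and $\sum_Qp_QQRQ=(-1/5)^{w(R)}R$. These identities give
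$$
\langle Z,\mathcal T_Xu\rangle=D^{-2}\sum_{R,R'}(-1/5)^{w(R)+w(R')}\langle R',XRX^\dagger\rangle\langle R'ZR,u\rangle .
$$
Apply Cauchy–Schwarz with weights $3^{\pm(w(R)+w(R'))}$. The array $|\langle R',XRX^\dagger\rangle|^2$ has row and column sums at most one, so
$$
\sum_{R,R'}(3/25)^{w(R)+w(R')}|\langle R',XRX^\dagger\rangle|^2\le\sum_R(3/25)^{2w(R)}=1.0432^N .
$$
The other sum is at most $\|\mathcal Z\|^2$, where $\mathcal Z$ is the $D^2\times D^4$ matrix with columns $3^{-(w(R)+w(R'))/2}R'ZR$.

We have $\mathbb E\mathcal Z\mathcal Z^\dagger=D^2$, because $\sum_R3^{-w(R)}=D$. The matrix $\mathbb E\mathcal Z^\dagger\mathcal Z$ is diagonal with entries at most $D^2$. The matrix Gaussian series bound [17, Theorem 4.1.1] gives $\mathbb E\|\mathcal Z\|\lesssim D\sqrt N$. Thus $\mathcal S$ has Gaussian width $O(\sqrt N\,1.0432^{N/2}/D)$.

By Sudakov's inequality [18], the logarithm of the $\epsilon$-covering number of $\epsilon^{-1}\kappa d\,\mathcal S$ is at most
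$$e^{o(N)}\epsilon^{-4}(1.0432\,v/4)^Nd.$$
Since $1.0432\,v/4<e^{-0.0301}$, we may take $\epsilon=e^{-N/200}$. This covers $\mathcal E$ at radius $2\epsilon$, and moving the centres into $\mathcal E$ doubles the radius. ∎

We need some terminology. A random matrix $X$ is *tame* if $\mathbb E\|X\|^k\le e^{o(N)}$ for each fixed $k$. A random scalar $z$ is *negligible* if $\mathbb E|z|\le e^{-cN}$ for some $c>0$ and all large $N$. By Hölder's inequality, a tame negligible scalar stays negligible when multiplied by a tame one.

A random $H\in V$ is **flat** given a $\sigma$-field $\mathcal F$ if, for some deterministic $1\le K=e^{o(N)}$,
$$
\mathbb E[\varphi(H)\mid\mathcal F]\le\mathbb E\varphi(KG)\quad\text{for all convex }\varphi. \tag{3}
$$
Since $\mathbb P(\|G\|>u)\le2De^{-u^2/2}$ [17], a flat matrix is tame and satisfies $\mathbb E\|H\|\lesssim K\sqrt N$.

Let $Y$ be $H$, or another tame $V$-valued matrix on the same probability space. A *noisy copy* of $Y$ is $Y+LG'$, where $L=e^{cN}$ for a fixed $c>0$ and $G'$ is distributed as $G$. Each noisy copy has its own $G'$, independent of the others and of the original space. Every object below involves boundedly many noisy copies, so fresh ones are always available. A **sketch** is a $\sigma$-field generated by $\mathcal F$ and boundedly many noisy copies.

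A random matrix is **simple** if it equals $B_\Theta$, where:

- $B_1,\dots,B_M$ are measurable with respect to a sketch, with a common deterministic bound $\|B_i\|\le e^{o(N)}$;
- $\log M\le e^{-cN}d$ for some $c>0$;
- $\Theta$ is an arbitrary random index.

Sums and products of simple matrices are simple.

Finally we recall the free model [19]. Let $s_i$ be free standard semicircular variables. For Hermitian matrices $S_i$, the element $S=\sum_iS_i\otimes s_i$ is *semicircular with covariance* $\eta(X)=\sum_iS_iXS_i$. Let $\mathsf M$ be the partial trace onto the matrix factor, and let $\tau=\mathrm{tr}\circ\mathsf M$. The Wick polynomials
$$
s_\emptyset=1,\qquad s_{i_1\dots i_k}=s_{i_1}s_{i_2\dots i_k}-\delta_{i_1i_2}s_{i_3\dots i_k} \tag{4}
$$
are orthonormal.

**Theorem 2.** *Let $H$ be flat given $\mathcal F$. There are a sketch $\mathcal G_0$ and a $\mathcal G_0$-measurable real matrix $0\preceq C\preceq8K^2/d$ such that the following hold, with $S$ semicircular of covariance $\eta=\eta_C$.*

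*(a) If $B$ is measurable with respect to a sketch and $\mathbb E\|B\|_2^2\le e^{o(N)}$, then $\mathrm{tr}(BH)$ is negligible.*

*(b) For fixed $k$ and simple $A_0,\dots,A_k$, the difference*
$$\mathrm{tr}(A_0HA_1\cdots HA_k)-\tau(A_0SA_1\cdots SA_k)$$
*is negligible.*

No such law holds with the GUE in place of $G$. A Haar-rotated traceless matrix with eigenvalues $\pm1$ is a conditional expectation of a constant multiple of a GUE matrix, so it would satisfy Eq. (3).

*Proof.* Call a tame $X$ *generic* if $\mathrm{tr}(BX)$ is negligible for every simple $B$. We show that $H$ is generic, construct $\eta$, and then show that all Wick words in $H$ are generic.

*Step 1: degree one.* Consider a sketch $\mathcal G$ with noisy copies $Y_j+L_jG_j$. Let $\mathbb Q$ be the law in which these are replaced by $L_jG_j$. Under $\mathbb Q$, the matrix $H$ is flat given $\mathcal G$. The relative entropy of the true law with respect to $\mathbb Q$ is at most $I=\sum_jd\,\mathbb E\|Y_j\|_2^2/(2L_j^2)$, and $I/d$ is exponentially small. We use the entropy inequality
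$$
\mathbb Ez\le I+\log\mathbb E_{\mathbb Q}e^z. \tag{5}
$$
Let $B_1,\dots,B_M$ be $\mathcal G$-measurable with $\|B_i\|_2\le1$. Under $\mathbb Q$, the real and imaginary parts of $\mathrm{tr}(B_iH)$ are sub-Gaussian with variance proxy $K^2/d$. Applying Eq. (5) to an optimized multiple of their maximum gives
$$
\mathbb E\max_i|\mathrm{tr}(B_iH)|\lesssim K\sqrt{(I+\log4M)/d}. \tag{6}
$$
So $H$ is generic. Part (a) follows by normalizing $B$ and using Cauchy–Schwarz.

*Step 2: degree two.* Let $h$ be the vector of Pauli coefficients of $H$, and let $C^{\mathcal G}=\mathbb E[hh^{\sf T}\mid\mathcal G]$. Let $\Pi$ project onto its eigenvalues above $8K^2/d$. Take $z=d|\Pi h|^2/(4K^2)-\mathrm{rank}\,\Pi$ in Eq. (5). Flatness gives $\mathbb E_{\mathbb Q}e^z\le1$. Also $\mathrm{rank}\,\Pi\le d\,\mathrm{Tr}(\Pi C^{\mathcal G})/(8K^2)$. Hence
$$\mathbb E\,\mathrm{Tr}(\Pi C^{\mathcal G})\le8K^2I/d.$$
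Let $\eta^{\mathcal G}$ be the map associated with $(1-\Pi)C^{\mathcal G}$. For $\mathcal G$-measurable $A$,
$$
\|\mathbb E[HAH\mid\mathcal G]-\eta^{\mathcal G}(A)\|_1\le\|A\|\,\mathrm{Tr}(\Pi C^{\mathcal G}). \tag{7}
$$

Now take a $\mathcal G$-measurable list of pairs $(A_i,B_i)$, of the size and norm allowed for simple matrices. Let $\mathcal G^+$ add two fresh copies $\tilde H_j=H+LG_j$ to $\mathcal G$. Then
$$\tilde H_1A_i\tilde H_2-HA_iH=LG_1A_iH+L\tilde H_1A_iG_2.$$
Traced against $B_i$, each term on the right is conditionally Gaussian. The expected maximum over $i$ is at most $e^{o(N)}L^2\sqrt{\log(4M)/d}$, which is exponentially small if $L$ has a small enough exponent. Since $\tilde H_1A_i\tilde H_2$ is $\mathcal G^+$-measurable, conditioning on $\mathcal G^+$ and using Eq. (7) shows that
$$
\max_i\big|\mathrm{tr}\,B_i\big(HA_iH-\eta^{\mathcal G^+}(A_i)\big)\big|\quad\text{is negligible.} \tag{8}
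$$
Apply this with $\mathcal G=\mathcal F$ and the list $\mathcal N\times\mathcal N$. Call the resulting sketch $\mathcal G_0$, and set $\eta=\eta^{\mathcal G_0}$. Note that $\eta$ preserves simplicity.

This one map serves for every list. Given another list, append $\mathcal N\times\mathcal N$ to it and put $\Delta=\eta^{\mathcal G^+}-\eta$. The map $\Delta$ is self-adjoint and sends contractions into $8K^2\mathcal E$. By Eq. (8) for both sketches and Theorem 1, the quantity $z_*=\sup_{A,B\in\mathcal E}|\langle B,\Delta A\rangle|$ is negligible. For every contraction $A$,
$$
\|\Delta A\|_2^4\le\|\Delta^2A\|_2^2=\langle\Delta A,\Delta(\Delta^2A)\rangle\le(8K^2)^3z_* .
$$
Therefore $HAH-\eta(A)$ is generic for every simple $A$.

*Step 3: higher degrees.* Put $[X]=\sup_{B\in\mathcal E}|\mathrm{tr}(BX)|$. By Theorem 1, $[X]$ is negligible when $X$ is generic. For fixed $X,Y$,
$$
\mathbb E_G\|\Pi_V(XGY)\|_2^2\le\|X\|\|Y\|\min\big(\|Y\|[X],\ \|X\|[Y]\big). \tag{9}
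$$
Indeed, the left side is $d^{-1}\sum_{P,Q\in V}|\mathrm{tr}(PXQY)|^2=\mathrm{tr}(X\eta_{C'}(Y))$, where $C'_{QP}=\overline{\mathrm{tr}(PXQY)}/d$ has norm at most $\|X\|\|Y\|/d$. The second bound is symmetric.

Take simple $A_0,\dots,A_k$ and the monomial $A_0X_1A_1\cdots X_kA_k$. Choose disjoint adjacent pairs of variables, and replace each chosen $X_iA_iX_{i+1}$ by $-\eta(A_i)$. The sum over all choices is the *Wick word* of length $k$. It obeys
$$
W(A_0,\dots,A_k)=A_0X_1W(A_1,\dots,A_k)-A_0\eta(A_1)W(A_2,\dots,A_k). \tag{10}
$$
We claim that, at $X_i=H$, every Wick word of length $k\ge1$ is generic. Steps 1 and 2 cover $k=1,2$.

Let $k\ge3$. The last term of Eq. (10) is generic by induction. Testing the first term against a simple matrix gives $\langle H,\Pi_VW'\rangle$, where $W'$ is a Wick word of length $k-1\ge2$. Evaluate that word at distinct fresh copies $H+LG_i$ to get $\tilde W'$. Then
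$$\tilde W'-W'=\sum_{J\ne\emptyset}L^{|J|}T_J,$$
where $T_J$ is a product of Wick words in $H$ separated by the $G_i$, $i\in J$. Write $T_J=XG_iY$ with $i=\max J$.

- If $|J|=1$, the lengths of $X$ and $Y$ add to $k-2\ge1$. One of them is generic by induction.
- If $|J|\ge2$, then $X$ is linear in another fresh Gaussian matrix. The Gaussian maximal inequality over $\mathcal N$ shows that $[X]$ is negligible.

In both cases Eq. (9) makes $\|\Pi_VT_J\|_2^2$ negligible. The law of $T_J$ does not depend on $L$. We may therefore choose the exponent of $L$ so small that $\|\Pi_V(\tilde W'-W')\|_2^2$ is negligible. In particular $\mathbb E\|\Pi_V\tilde W'\|_2^2\le e^{o(N)}$.

The matrix $\Pi_V\tilde W'$ is selected from a sketch-measurable list with $\log M\le e^{-cN}d$. Applying Eq. (6) to the normalized list shows that $\langle H,\Pi_V\tilde W'\rangle$ is negligible. Hence so is $\langle H,\Pi_VW'\rangle$, which proves the claim.

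By Eq. (10), every monomial is a sum of boundedly many Wick words with simple coefficients. The same expansion holds at $X_i=S$, where Wick words of positive length have trace zero by Eq. (4). The terms of length zero agree, which proves (b). ∎

For a fixed sketch and a fixed norm bound, the estimate in (b) is uniform over sketch-measurable coefficients, since we may choose nearly worst coefficients for each $N$. It therefore survives integration against a fixed finite measure and summation over polynomially many terms.

## IV. Positivity and the Trace Norm

We first show that the scalar semicircle is extremal in the free model.

**Theorem 3.** *If $S$ is semicircular with covariance $\eta$ and $a=\eta(1)$, then $\tau|S|\le\frac8{3\pi}\mathrm{tr}\sqrt a$.*

*Proof.* For $u>0$ let
$$
\psi(u)=\min_{g\succ0}\Big(-\mathrm{tr}\log g+u\,\mathrm{tr}\,g+\tfrac12\mathrm{tr}(g\eta(g))-1\Big).
$$
A minimizer solves $g^{-1}=u+\eta(g)$. The unique positive solution is $g=u\,\mathsf M[(u^2+S^2)^{-1}]$ [19, 20]. Thus $\psi'(u)=u\,\tau[(u^2+S^2)^{-1}]$. Since $\psi(u)-\log u\to0$ as $u\to\infty$, we get $\psi(u)=\frac12\tau\log(u^2+S^2)$.

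By Cauchy–Schwarz, $\mathrm{tr}(g\eta(g))\le\mathrm{tr}(g^2a)$. Minimizing over functions $g$ of $a$, and using the scalar case of the formula just proved, gives
$$\tau\log(1+S^2/u^2)\le\tau\log(1+a\otimes s^2/u^2),$$
where $s$ is standard semicircular. Now integrate, using $\int_0^\infty\log(1+\lambda^2/u^2)\,du=\pi|\lambda|$ and $\tau|s|=8/(3\pi)$. ∎

A general state has eigenvalues on many scales, so we measure fluctuations against a weight. Fix $0<\delta<1/4$. For $b\succeq\delta$ with eigenvalues $b_i$, define
$$
\mathcal J_bX=bX+\delta Xb,\qquad \mathcal Q_b(X)=\langle X,\mathcal J_b^{-1}X\rangle=\frac1D\sum_{i,j}\frac{|X_{ij}|^2}{b_i+\delta b_j}.
$$
Let $H$ and $S$ be as in Theorem 2. Since $\mathcal J_b^{-1}X=\int_0^\infty e^{-ub}Xe^{-\delta ub}\,du$, Theorem 2(b) extends to polynomials in $H$, $\mathcal J_b^{-1}H$ and its adjoint, for every sketch-measurable $b\succeq\delta$. In particular,
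$$
\mathcal Q_b(H)=\mathcal Q_b(S)+o_P(1). \tag{11}
$$
Define
$$
f_\delta=\min_{b\succeq\delta}\big(\mathrm{tr}\,b+\mathcal Q_b(S)\big)\le1+8K^2 . \tag{12}
$$
For the rest of this section, $b$ is a $\mathcal G_0$-measurable minimizer and $U=\mathcal J_b^{-1}S$.

The gradient of the objective in Eq. (12) is $\nabla=1-\mathsf M[UU^\dagger+\delta U^\dagger U]$. Optimality gives $\nabla\succeq0$ and $\mathrm{tr}((b-\delta)\nabla)=0$. Also $\mathcal Q_b(S)=\mathrm{tr}(b(1-\nabla))$. Together with $\|U\|\le\|\mathsf M[UU^\dagger]\|^{1/2}+\|\mathsf M[U^\dagger U]\|^{1/2}$ [12, Lemma 2.5], these give
$$
\mathsf M[UU^\dagger]\preceq1,\qquad\|U\|\le1+\delta^{-1/2},\qquad \mathrm{tr}\,b\le\mathcal Q_b(S)+\delta. \tag{13}
$$

**Theorem 4.** *There are constants $\epsilon_\delta$, tending to zero with $\delta$, such that*
$$\|H\|_1\le\Big(\frac4{3\pi}+\epsilon_\delta\Big)f_\delta+o_P(1).$$

*Proof.* Put $\beta=\delta^{-1/2}$ and choose $\theta$ uniformly in $[0,1]$. Let $q_k$ be the spectral projection of $b$ on $[\lambda_k,\beta\lambda_k)$, where $\lambda_k=\beta^{k+\theta}$. By Eq. (12), only $O(N)$ values of $k$ can occur. Write
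$$H=\sum_kq_kHq_k+X+X^\dagger,\qquad X=\sum_{k>l}q_kHq_l.$$

Consider an entry $(i,j)$ with $\varrho=b_i/b_j\ge1$. It belongs to $X$ with probability at most $\min(\varrho,\beta)/\log\beta$. The entry $(j,i)$ has weight at least $\min(\varrho,\beta)/(2b_i)$ in $\mathcal Q_b$. Hence $\mathbb E_\theta\|b^{-1/2}X\|_2^2\le2\mathcal Q_b(H)/\log\beta$. Since $\|X\|_1\le(\mathrm{tr}\,b)^{1/2}\|b^{-1/2}X\|_2$, Eq. (11) gives
$$\mathbb E_\theta\|X+X^\dagger\|_1\le\sqrt{2/\log\beta}\,f_\delta+o_P(1).$$

Next, $S^{(k)}=q_kSq_k=q_k(bU+\delta Ub)q_k$ has norm at most $A\lambda_k$, where $A$ depends only on $\delta$. Choose a polynomial $\phi$ with $\phi(u)\ge|u|$ on $\mathbb R$ and $\phi(u)\le|u|+\delta$ on $[-A,A]$. Applying Theorem 2(b) to $\lambda_kq_k\phi(q_kHq_k/\lambda_k)$ gives, on average over $\theta$,
$$
\sum_k\|q_kHq_k\|_1\le\sum_k\tau|S^{(k)}|+\delta\,\mathrm{tr}\,b+o_P(1).
$$
By Theorem 3 and Cauchy–Schwarz,
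$$\tau|S^{(k)}|\le\frac4{3\pi}\Big(\mathrm{tr}(q_kb)+\tau\big(S^{(k)}b^{-1}S^{(k)}\big)\Big).$$
Within a band, $1/b_i\le(1+\sqrt\delta)/(b_i+\delta b_j)$. The sum over $k$ is therefore at most $\frac4{3\pi}(1+\sqrt\delta)f_\delta$. ∎

**Theorem 5.** *Suppose that $m+H+E\succeq0$, where $m$ is an $\mathcal F$-measurable state and $\|E\|_2=o_P(1)$. Then $f_\delta\le1+\delta+o_P(1)$.*

*Proof.* We construct a positive polynomial that detects the lower spectral edge. Let $\Phi(X)=\mathsf M[UXU^\dagger]$, and define
$$W_0=1,\qquad W_1=U,\qquad W_{k+1}=UW_k-\mathsf M[U^2]W_{k-1}.$$
If $U=\sum_iU_i\otimes s_i$, then $W_k=\sum U_{i_1}\cdots U_{i_k}\otimes s_{i_1\dots i_k}$. For $0<\lambda<1$ and an integer $\ell$, put
$$
\xi=\sum_{k=0}^\ell(-\lambda)^kW_k,\qquad\Omega=\xi\,\big(1-\lambda^2\Phi(1)\big)\,\xi^\dagger .
$$
The middle factor is positive by Eq. (13). Orthonormality of the Wick polynomials gives two telescoping sums:
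$$
\mathsf M[\Omega]=1-\lambda^{2\ell+2}\Phi^{\ell+1}(1)\preceq1,
$$
$$
\tau(S\Omega)=-2\lambda\,\mathrm{Re}\,\tau\big(S(1-\lambda^{2\ell}\Phi^\ell(1))U^\dagger\big)\le-2\lambda\mathcal Q_b(S)+4\lambda^{2\ell}\|U\|^2\,\mathrm{tr}\,b .
$$
The last step uses $\tau|S|\le2\|U\|\,\mathrm{tr}\,b$.

Let $\Omega_H\succeq0$ be the same polynomial, with the same matrix coefficients, evaluated at $\mathcal J_b^{-1}H$. By Theorem 2(b) and Eq. (13), $\|\Omega_H\|_2$ is bounded in probability.

Let $q$ project onto the eigenvalues of $m$ that are at most $N^2K^2$. Then $qmq$ is simple, and $\|H-qHq\|_2\le2\|H\|/(NK)=o_P(1)$. Consequently
$$
0\le\mathrm{tr}\big(q(m+H+E)q\,\Omega_H\big)=\tau(qmq\,\Omega)+\tau(S\Omega)+o_P(1)\le1+\tau(S\Omega)+o_P(1).
$$
Use Eq. (13), take $\lambda$ close to one, and then take $\ell$ large. This gives $\mathcal Q_b(S)\le\frac12+o_P(1)$. Finally, $f_\delta\le2\mathcal Q_b(S)+\delta$. ∎

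## V. Posterior Fluctuations Are Flat

Some outcomes can be exponentially more likely than average, which distorts the noise of linear inversion. We remove their contribution with a dual frame chosen qubit by qubit. This changes only the processing of the data.

**Theorem 6.** *Let $1\le T=10^N/n_0\le e^{o(N)}$. There are $V$, $K$ and an estimator $y$, using two batches of size $n_0$, such that for every state $x$,*
$$y-x=\Xi+E,\qquad\Xi\text{ is flat with constant }K,\qquad\mathbb E\|E\|_2^2=O(1/N).$$
*The bounds are uniform in $x$.*

*Proof.* From the first batch form $\hat p(\omega)=Z_\omega/\nu$. Choose a state $x_0$ with $|\hat p-p_{x_0}|\le(1+p_{x_0})/4$ everywhere, or $x_0=1$ if there is none. Put $\tilde p=(1+p_{x_0})/2$.

By Poisson tail bounds, $x$ itself passes this test except with probability $2\cdot6^Ne^{-c\nu}$. In that exceptional case we set $\Xi=0$. The estimator below has conditional second moment $e^{O(N)}$, so this case contributes $o(1/N)$. Otherwise $p_x\le4\tilde p$, and we condition on the first batch.

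The density $\tilde p$ belongs to the state $(1+x_0)/2$. Hence $\tilde p(\omega)=\prod_i(1+u_i\cdot\omega_i)$, where $u_i$ is the Bloch vector of qubit $i$ given $\omega_1,\dots,\omega_{i-1}$. Define
$$
F_\omega=\bigotimes_i\Big(1+\big(3\omega_i-3(u_i\cdot\omega_i)\omega_i+u_i\big)\cdot\vec\sigma\Big),\qquad \chi(\omega)=\sum_i|u_i|^2 .
$$
Appendix A shows that
$$
\begin{gathered}
\mathrm{avg}[p_xF]=x,\qquad \mathrm{avg}\big[e^{-\chi}|F\rangle\langle F|\big]\preceq10^N\Sigma,\\
\mathrm{avg}\big[\tilde p\,\|F\|_2^2\,(\tilde pe^\chi)^{1/10}\big]\le10^N .
\end{gathered} \tag{14}
$$
With the counts of the second batch, put $y=n_0^{-1}\sum_\omega Z_\omega F_\omega$. Then $y-x=n_0^{-1}\sum_\omega\xi_\omega F_\omega$, where the $\xi_\omega=Z_\omega-\nu p_x(\omega)$ are independent and centred.

Let $R=(NT)^{10}$ and $\Lambda=\{\omega:\tilde pe^\chi\le R\}$. On $\Lambda$ we have $p_x\le4R$ and $e^\chi\le2R$. We move three terms into $E$.

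First, the outcomes outside $\Lambda$ contribute at most $4TR^{-1/10}=4/N$ in mean square, by Eq. (14).

Second, for $\omega\in\Lambda$, clip $\xi_\omega$ at $\pm R^3\sqrt\nu$ and recentre it. Since $\mathbb E\xi_\omega^4\lesssim R^2\nu^2$, the part removed has variance $O(\nu/R^4)$. By Eq. (14) its total contribution is $O(T/R^3)$.

A centred variable bounded by $B$ is dominated in convex order by $\mathcal N(0,\pi B^2/2)$. The remaining sum is therefore dominated by a Gaussian of covariance $O(R^7T)\Sigma$.

Third, choose $\zeta$ by $e^{2\zeta^2N}=R^8$, so that $\zeta\to0$. By Hoeffding's inequality, the component outside $V$ has mean square $O(T/R)$.

What is left is $\Xi\in V$. It satisfies Eq. (3) with $K^2=O(R^7T)\,d\max_{P\in V}p_P=e^{o(N)}$. ∎

**Theorem 7.** *Let $x$ have any prior, let any earlier data be given, and let $1\le10^N/n_1\le e^{o(N)}$. Using new batches of total size $n_1$, one can form a $\sigma$-field $\mathcal F$ of observed data, containing the earlier data, such that $m=\mathbb E[x\mid\mathcal F]$ satisfies*
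$$x=m+H+E,\qquad H\text{ is flat given }\mathcal F,\qquad\mathbb E\|E\|_2^2\to0.$$
*The space $V$ and the constant $K$ depend only on $n_1$.*

*Proof.* Let $J=\lceil N10^N/n_1\rceil$. Run Theorem 6 in $2J$ rounds with $n_0=n_1/(4J)$. Let $\mathcal F_j$ be generated by the earlier data and the first $j$ rounds, and let $m_j=\mathbb E[x\mid\mathcal F_j]$.

By Eq. (2), $\mathbb E\|x-m_J\|_2^2\le2\cdot10^N/n_1$. Martingale increments are orthogonal, so some $j\in[J,2J)$ has $\mathbb E\|m_{j+1}-m_j\|_2^2\le2/N$. Take $\mathcal F=\mathcal F_j$.

Let $y=x+\Xi+E'$ come from round $j+1$. Then $x-m_{j+1}=\mathbb E[y-x\mid\mathcal F_{j+1}]-(y-x)$. Up to an error of mean square $O(1/N)$, the matrix $x-m_j$ therefore equals
$$H=\mathbb E[\Xi\mid\mathcal F_{j+1}]-\Xi.$$
The matrix $\Xi$ is flat given $\mathcal F_j$. By Jensen's inequality, so is its conditional expectation. By convexity $H$ is flat with constant $2K$. ∎

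## VI. Results

### A. Attaining the Learning Curve

**Theorem 8.** *Let $n/10^N\to t\in[0,\infty)$ and $n\ge10^Ne^{-o(N)}$. For every $\varepsilon>r(t)$ there is a randomized, state-valued estimator $\hat x$ for the Pauli design, with $\lfloor n/3^N\rfloor$ shots per setting, such that*
$$\sup_x\mathbb P_x(\|\hat x-x\|_1>\varepsilon)\to0.$$

*Proof.* It suffices to achieve error $r(t)+o_P(1)$ under an arbitrary sequence of priors. Indeed, take a continuous loss that rises from $0$ to $1$ as the error goes from $(r(t)+\varepsilon)/2$ to $\varepsilon$. The data space is finite and the state space is compact, so the minimax theorem equates the minimax risk with the largest Bayes risk.

We use batches of total size at most $n(1-1/N)$. With probability tending to one, no setting then needs more than $\lfloor n/3^N\rfloor$ shots.

*First stage.* Apply Theorem 7 with budget $n/N$ to obtain $x=m_1+H_1+E_1$. Since $\delta$ is arbitrary, Theorems 4 and 5 give
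$$\|x-m_1\|_1\le\frac4{3\pi}+o_P(1).$$
This settles $t=0$. For $t>0$, fix a small $\delta$ and put
$$
\theta=\frac4{4+t},\qquad\alpha=\theta^{3/2},\qquad\gamma=(1-\theta)^{3/2}\sqrt t,\qquad\delta_1=\alpha\delta^2 .
$$
Let $b$ be the minimizer in Eq. (12) for $H_1$ with parameter $\delta_1$. Let $\mathcal Q_1$ be its quadratic form, with weights $w_{ij}=1/(b_i+\delta_1b_j)$. Theorem 5 and Eq. (11) give
$$
\mathrm{tr}\,b+\mathcal Q_1(x-m_1)\le1+\delta_1+o_P(1). \tag{15}
$$

*Second stage.* Let $y=x+\Xi$ be linear inversion from a new batch of size $n_2=n(1-3/N)$. Since $p_x\le2^N$, the covariance of $\Xi$ given $x$ has norm at most $6^N/n_2\to0$. The Poisson fourth-moment formula gives
$$\mathrm{Var}\,\|\Xi\|_2^2=2\,\mathrm{Tr}\big[(\mathrm{Cov}\,\Xi)^2\big]+10^{2N}/n_2^3\to0.$$
So $\|\Xi\|_2^2=1/t+o_P(1)$.

Let $\phi(u)=(\sqrt{\alpha/u}+\sqrt\gamma)^{-2}$. Then $0\le\phi'\le1/\alpha$. Convexity of $z\mapsto z^{-2}$, with weights $\theta$ and $1-\theta$, gives $\phi(u)\le\alpha u+\gamma/t$.

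Put $b'=\phi(b)+\delta b+\delta$, and let $\mathcal Q_2$ be its quadratic form with parameter $\delta$. Since $b'_i+\delta b'_j\ge\phi(b_i)+\delta^2b_j\ge\phi(b_i+\delta_1b_j)$, the weights of $\mathcal Q_2$ satisfy
$$w'_{ij}\le\big(\sqrt{\alpha w_{ij}}+\sqrt\gamma\big)^2.$$
In the eigenbasis of $b$, define the comparison matrix
$$
\tilde x=m_1+\ell\circ(y-m_1),\qquad \ell_{ij}=\frac{\sqrt\gamma}{\sqrt{\alpha w_{ij}}+\sqrt\gamma},
$$
where $\circ$ is the entrywise product. Then $x-\tilde x=(1-\ell)\circ(x-m_1)-\ell\circ\Xi$.

In $\mathcal Q_2$, these two terms cost at most $\alpha\mathcal Q_1(x-m_1)$ and $\gamma\|\Xi\|_2^2$. Their cross term is $o_P(1)$, because given $x$ the noise $\Xi$ is centred, independent of $(m_1,b)$, and has vanishing covariance norm. By Eq. (15),
$$
\mathrm{tr}\,b'+\mathcal Q_2(x-\tilde x)\le\alpha+\frac{2\gamma}t+4\delta+o_P(1)=\frac2{\sqrt{4+t}}+4\delta+o_P(1). \tag{16}
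$$

*Third stage.* The matrix $\tilde x$ is not an estimator, since $b$ depends on noisy copies of $H_1$. Apply Theorem 7 again with budget $n/N$, keeping the earlier data, to get $x=m_2+H_2+E_2$. The state $m_2$ depends only on observed data, and it is our estimator.

Both $b'$ and $m_2-\tilde x$ are measurable with respect to a sketch over the new $\sigma$-field. Also $\mathbb E\|m_2-\tilde x\|_2^2\le e^{o(N)}$. By Theorem 2(a), the $\mathcal Q_2$ inner product of $H_2$ with $m_2-\tilde x$ is negligible. Hence
$$
\mathcal Q_2(H_2)\le\mathcal Q_2(H_2+m_2-\tilde x)+o_P(1)=\mathcal Q_2(x-\tilde x)+o_P(1).
$$
By Eqs. (11), (12) and (16), the quantity $f_\delta$ for $H_2$ is at most $2/\sqrt{4+t}+4\delta+o_P(1)$. Apply Theorem 4 and let $\delta\to0$. This gives $\|x-m_2\|_1\le r(t)+o_P(1)$. ∎

### B. Optimality among Adaptive Protocols

Call a protocol *separable* if it measures the copies one at a time, using POVMs whose elements are non-negative combinations of projectors onto product vectors. The POVMs may be chosen adaptively. This includes all adaptive single-qubit protocols.

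**Theorem 9.** *Let $\limsup n/10^N\le t<\infty$ and $\varepsilon<r(t)$. For every separable protocol and every estimator,*
$$\inf_x\mathbb P_x(\|\hat x-x\|_1\le\varepsilon)\to0.$$

*Proof.* We take a truncated Gaussian prior, show that its posterior is nearly Gaussian, and symmetrize the precision. Refining the POVMs only helps the estimator, so we may assume that the outcomes are product unit vectors $\psi_1,\dots,\psi_n$. With $H(\psi)=\langle\psi|H|\psi\rangle$, the likelihood of $x=1+H$ is proportional to $\prod_i(1+H(\psi_i))$.

*The prior.* Work on traceless Hermitian matrices, and put $|X|_*^2=\langle X,\Sigma^{-1}X\rangle$. For product vectors $\psi$,
$$
\|X\|_2^2\le0.3^N|X|_*^2,\qquad\|X\|^2\le0.6^N|X|_*^2,\qquad X(\psi)^2\le0.4^N|X|_*^2. \tag{17}
$$
The matrix $H_0\sim\mathcal N(0,\Sigma)$ has $\mathbb EH_0^2=1-10^{-N}$, and the covariance of its entries has norm $0.6^N=o((\log D)^{-3})$. Under these conditions, Theorem 2.10 of Ref. [12] gives convergence of its expected moments and norm to those of a standard semicircle. With Gaussian concentration, we obtain $\|H_0\|=2+o_P(1)$ and $\mathbb E\|H_0\|_1\to8/(3\pi)$.

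Fix $s<1/4$, let $a=N^2\,0.4^{N/2}$, and define
$$
\mathcal K=\{\|H\|\le1,\ \sup_\psi|H(\psi)|\le a\},\qquad\mathcal K'=\{\|H\|\le\tfrac12+\sqrt s,\ \sup_\psi|H(\psi)|\le a/2\}.
$$
Product vectors have a $2^{-N}$-net of size $e^{O(N^2)}$. A union bound shows that $\mathcal N(0,s\Sigma)$ gives $\mathcal K'$ probability $1-o(1)$. Our prior is this Gaussian conditioned on $\mathcal K$. Its posterior $\mu$ then satisfies $\mu(\mathcal K')=1-o_P(1)$.

*The posterior.* Extend $-\log(1+u)$ from $[-a,a]$ to a function $g$ on $\mathbb R$ with $|g''-1|\le3a$. Let $\mu'$ have density proportional to $\exp(-|H|_*^2/(2s)-\sum_ig(H(\psi_i)))$, so that $\mu=\mu'(\,\cdot\mid\mathcal K)$.

By strong log-concavity, $\mu'$ satisfies a Poincaré inequality with constant one in $|\cdot|_*$ [21]. By Eq. (17), $\mathcal K'$ is at distance at least $\varrho=N^2/2$ from $\mathcal K^c$. Applying the inequality to $(1-\mathrm{dist}(\cdot,\mathcal K')/\varrho)_+$ gives
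$$\mu'(\mathcal K')\,\mu'(\mathcal K^c)\le\mu'(\mathcal K)/\varrho^2.$$
So $\mu$ and $\mu'$ differ by $o_P(1)$ in total variation.

Let $H_*$ be the mode of $\mu'$, and define $A$ by $\langle H,AH\rangle=|H|_*^2/s+\sum_iH(\psi_i)^2$. In the coordinates $z=A^{1/2}(H-H_*)$, the potential $\Psi$ of $\mu'$ satisfies $|\nabla\Psi(z)-z|\le3a|z|$. Integration by parts gives $\mathbb E[z\cdot\nabla\Psi]\le4^N$, so $\mathbb E|z|^2\le2\cdot4^N$.

The Gaussian transport and log-Sobolev inequalities [21] bound the squared Wasserstein distance to the standard Gaussian by $\mathbb E|\nabla\Psi-z|^2\le18a^24^N$. By Eq. (17), we can couple $H\sim\mu'$ with $Z\sim\mathcal N(0,A^{-1})$ so that
$$
\mathbb E\|H-H_*-Z\|_2^2\le18N^4\,0.48^N\to0 . \tag{18}
$$

*Symmetrization.* The function $A\mapsto\mathbb E\|\mathcal N(0,A^{-1})\|_1$ is convex. To see this, diagonalize two positive forms simultaneously in a basis $e_k$. The expectation $\mathbb E\|\sum_k\sigma_kg_ke_k\|_1$ is convex and non-decreasing in $\sigma_k\ge0$, and $\sigma_k=A_{kk}^{-1/2}$ is convex along the segment joining the forms.

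The function is also invariant under conjugation by product unitaries. Averaging $A$ over these gives $(1/s+n/10^N)\Sigma^{-1}$, whatever the $\psi_i$ are. By Jensen's inequality,
$$\mathbb E\|Z\|_1\ge\frac8{3\pi}(1/s+t)^{-1/2}-o(1).$$
Also $\mathrm{Var}\|Z\|_1\le0.3^N$. By Anderson's inequality [22], no translate of a trace-norm ball has more $Z$-mass than the centred ball. For $s$ close to $1/4$, Eq. (18) therefore shows that the largest posterior mass of a ball of radius $\varepsilon$ is $o_P(1)$. ∎

### C. Sample Complexity and the Critical Accuracy

Fix a success probability in $(0,1)$. Let $n_N(\varepsilon)$ be the least number of copies with which every $N$-qubit state can be estimated to trace-norm error $\varepsilon$ with that probability.

**Theorem 10.** *The following hold both for the Pauli design and for the class of all separable protocols.*

*(a) If $0<\varepsilon<4/(3\pi)$, then*
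$$n_N(\varepsilon)=\Big(\frac{64}{9\pi^2\varepsilon^2}-4+o(1)\Big)10^N.$$

*(b) If $\varepsilon>4/(3\pi)$, there is $c(\varepsilon)>0$ such that $n_N(\varepsilon)\le(10-c(\varepsilon))^N$ for all large $N$.*

*Proof.* Part (a) follows from Theorems 8 and 9 on solving $r(t)=\varepsilon$.

Suppose (b) fails. Then there are increasing $N_k\ge k^2$ with $n_{N_k}(\varepsilon)>(10-1/k)^{N_k}$. Take $n=\lfloor(10-1/k)^N\rfloor$ for $N_k\le N<N_{k+1}$. This sequence has $n/10^N\to0$ and $n=10^Ne^{-o(N)}$, which contradicts Theorem 8 at $t=0$. ∎

For example, at $\varepsilon=0.4$ the formula of Ref. [1] asks for about $4.5\cdot10^N$ copies. The true asymptotic requirement is about $0.5\cdot10^N$.

### D. Other Directions

We have not determined the exponential rate above the critical accuracy, and our proof gives no useful value of $c(\varepsilon)$. A natural candidate for the base is $4\cdot3^{3/4}\approx9.118$, which appears in the lower bound of Ref. [4].

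Our estimator comes from the minimax theorem, and we make no claim about its running time. Whether an explicit shrinkage rule attains Eq. (1) is open.

## VII. Conclusions

The optimal worst-case error of Pauli tomography with $t\cdot10^N$ copies tends to $8/(3\pi\sqrt{4+t})$. Well before $10^N$ copies, the remaining uncertainty is confined to Pauli strings of weight near $0.9N$. That subspace forces the uncertainty to be semicircular under every prior, and positivity caps its size. The cap is equivalent to $4\cdot10^N$ additional copies. As a result, order $10^N$ copies are needed for every fixed accuracy below $4/(3\pi)$, and exponentially fewer for every fixed accuracy above it.

## Appendix A: Calculating the Moments of the Sequential Dual Frame

Consider one qubit, with $|u|\le1$ and $\omega$ uniform on the six axis vectors. Put $s=u\cdot\omega$, $z=3s\omega-u$ and $F=1+(3\omega-z)\cdot\vec\sigma$.

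The vector $z$ is even in $\omega$ and has mean zero. Hence $\mathrm{avg}[(a_0+\vec a\cdot\omega)F]=a_0+\vec a\cdot\vec\sigma$ for every $u$. Since $\mathrm{avg}|z|^2=2|u|^2$, in the Pauli basis we have
$$
\mathrm{avg}\,|F\rangle\langle F|=1\oplus\big(3+\mathrm{avg}\,zz^{\sf T}\big)\preceq e^{|u|^2}\mathrm{diag}(1,3,3,3).
$$
Next,
$$
\varphi:=(1+s)\|F\|_2^2=10+|u|^2+(|u|^2-2)s-9s^2+3s^3\ge0 .
$$
Odd moments of $s$ vanish, and $\mathrm{avg}\,s^2=|u|^2/3$. Thus $\mathrm{avg}\,\varphi=10-2|u|^2$, $\mathrm{avg}[\varphi s]\le|u|^2$ and $\mathrm{avg}[\varphi s^2]\le4|u|^2$. Using $(1+s)^{1/10}\le e^{s/10}\le1+s/10+s^2/100$, we obtain
$$
\mathrm{avg}\big[\varphi\,(1+s)^{1/10}\big]\le10-|u|^2\le10e^{-|u|^2/10}.
$$

These are the three statements of Eq. (14) for $N=1$. In general $u_i$ depends only on $\omega_1,\dots,\omega_{i-1}$. We may therefore average over $\omega_N,\omega_{N-1},\dots,\omega_1$ in that order, applying the one-qubit statement at each step. For the first statement, do this for product operators $x$ and extend by linearity.
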